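# Why Does Adversarial Training of ReLU Networks Amplify a Few Samples? A Scalar Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main results of Cheng, Zhang, Xin, Shen and Zhang (2022): the analytic solution of the multi-step attack on a ReLU network, and the exponential formula for its effect on training. Specifically, we observe that the training effect depends on the perturbation only through two numbers, the shift of the logit and the slope of the loss. A one-line recursion determines both, and the same recursion solves the attack. This removes all the matrix inductions and matrix series from the proof of the training formula, together with an invertibility assumption. Besides, the original formulas omit Taylor residuals. We prove them in the sense in which they were derived, and we also prove exact versions in which nothing is omitted.

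## 1 Introduction

Small perturbations of the input can change the prediction of a deep network [6]. The usual defense is to train on perturbed inputs, and such training is hard to optimize. Cheng et al. [1] proposed an explanation for ReLU networks whose gates stay fixed during the attack. They solved the attack in closed form (their Theorems 1 and 2). They then showed that it multiplies the training effect of a sample by $e^{\mathcal A}$ and adds a term proportional to $e^{2\mathcal A}-e^{\mathcal A}$ (their Theorem 3, with variants in Theorems 4 and 5). The exponent $\mathcal A$ is large for unconfident samples with large gradients. The proof of this second result takes several pages of matrix identities.

This paper proves all five theorems from one fact: *the change of slope equals the curvature times the displacement.* The argument has three steps.

(1) Apply this fact to one attack step. The displacement is proportional to the slope, so the slope is multiplied by a constant.

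(2) Apply it to the whole attack. The final slope is now known, so the total displacement can be read off without summing the steps.

(3) The training effect is a constant times the slope times the bias-free logit. Multiplying the results of (1) and (2) gives the formula.

Note that [1] discards Taylor residuals in its proofs but prints the results as equalities. They are exact for a quadratic loss, and they are not literally true for the cross-entropy loss. Section 3 makes the truncation explicit and then removes it.

Our contributions are a scalar proof of Theorems 1–5 of [1], the removal of the full-rank assumption used there, and exact forms of these theorems for the untruncated loss.

## 2 Related work

The statements reproved here are due to Cheng et al. [1]. Wang et al. [3, Lemma 2] had earlier derived the formula for the attack increments on which their proof rests. Zhang et al. [4, Lemma 1 and Corollary 1] gave the same closed form for the attack, with the second-order truncation as an explicit hypothesis. A later conference paper [2] treats the same questions. We have not examined its full text, so our step-by-step comparison is with [1].

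The closed form for gradient iterations on a quadratic function is classical. See Landweber [10], and Ali et al. [5, Lemma 1] for continuous time. Our Lemma 1 is its one-dimensional case, and we claim no novelty for it.

Goodfellow et al. [6, Sec. 5] treated adversarial training of logistic regression as a shift of the logit. Chalasani et al. [7] analyzed the resulting weight updates, and Galloway et al. [8] discussed the extension to ReLU networks. Yao et al. [9] observed that the input Hessian of a ReLU network has rank at most the number of classes. Accumulating the curvature along the attack is an idea of [1], where it serves as an experimental estimate. To our recollection, later versions of that work also average the curvature along the attack.

Unlike the proof in [1], ours works with the logit from the start, so the training formula no longer depends on the spectral solution of the attack.

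## 3 Explaining perturbations and training effects with one recursion

Let us first fix the setting of [1]. A ReLU network maps an input $x\in\mathbb R^n$ to logits $z(x)$. We fix the label $y$ and write the loss as $\ell(z(x))$. Its gradient at the input $x+\delta$ is $g_{x+\delta}$, and its Hessian at $x$ is $H_x$. The unconstrained $m$-step attack with step size $\alpha>0$ and strength $\beta=\alpha m$ is

$$
\delta^{(0)}=0,\qquad \delta^{(t+1)}=\delta^{(t)}+\alpha\, g_{x+\delta^{(t)}}. \tag{1}
$$

The infinite-step perturbation is $\hat\delta=\lim_{m\to\infty}\delta^{(m)}$, with $\beta$ fixed and $\alpha=\beta/m$.

**Assumption 1** (as in [1]). *All gates are held in their states at $x$. Hence the features and the logits are affine functions of the input.*

We take $\ell$ to have a bounded, Lipschitz Hessian. This covers the softmax and sigmoid cross-entropy losses and all quadratic polynomials. The Taylor residual of the gradient,

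$$
r(\delta)=g_{x+\delta}-g_x-H_x\delta, \tag{2}
$$

then satisfies $\|r(\delta)\|\le K\|\delta\|^2$ for some constant $K$.

**The second-order model.** The proofs in [1, Appendices A, B, F, H] discard $r$, and also the corresponding residual of the gradient with respect to an intermediate feature. Under Assumption 1, this is the same as replacing $\ell$ by its second-order Taylor polynomial at the fixed point $z(x)$. We call the result the *second-order model*. It is defined for every twice differentiable loss, and it leaves all first and second derivatives at the clean input unchanged.

Outside this model we use one textbook fact, the convergence of Euler's method [11, Sec. I.7]. Since $\delta\mapsto g_{x+\delta}$ is Lipschitz, the limit $\hat\delta$ exists and equals $\delta(\beta)$, where $\delta(\cdot)$ is the unique solution of

$$
\delta'(s)=g_{x+\delta(s)},\qquad \delta(0)=0. \tag{3}
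$$

### 3.1 Analysis of the multi-step attack

Here the number of logits is arbitrary. Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $H_x$ with eigenvalues $\lambda_i$, and let $\gamma_i=g_x^Tv_i$. When $\lambda_i=0$, the fractions below are read as their limit $\beta$.

**Theorem 1** (the $m$-step attack; proven in Appendix A). *Under Assumption 1,*

$$
\begin{aligned}
\delta^{(m)}&=\sum_{i=1}^n\frac{(1+\alpha\lambda_i)^m-1}{\lambda_i}\gamma_iv_i+R^{(m)},\\
g_{x+\delta^{(m)}}&=\sum_{i=1}^n(1+\alpha\lambda_i)^m\gamma_iv_i+H_xR^{(m)}+r(\delta^{(m)}),
\end{aligned} \tag{4}
$$

*where $R^{(m)}=\alpha\sum_{t=0}^{m-1}(I+\alpha H_x)^{m-1-t}\,r(\delta^{(t)})$ collects the terms of second and higher order. In the second-order model, $r$ and $R^{(m)}$ vanish.*

**Theorem 2** (the infinite-step attack; proven in Appendix A). *Under Assumption 1, the limit $\hat R=\lim_m R^{(m)}$ exists, and*

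$$
\hat\delta=\sum_{i=1}^n\frac{e^{\beta\lambda_i}-1}{\lambda_i}\gamma_iv_i+\hat R,\qquad
g_{x+\hat\delta}=\sum_{i=1}^ne^{\beta\lambda_i}\gamma_iv_i+H_x\hat R+r(\hat\delta). \tag{5}
$$

*In the second-order model, $r$ and $\hat R$ vanish.*

The residuals in the gradient formulas also occur in the proofs of [1], which drop them in the last line. The next statement, which is not needed for the theorems, bounds their size.

**Proposition 1** (proven in Appendix C). *Under Assumption 1, let $K'=K\beta e^{\beta\|H_x\|}$. Then $\|R^{(m)}\|\le K'\max_{t<m}\|\delta^{(t)}\|^2$. If $\ell$ is convex, as the cross-entropy is, then $\|R^{(m)}\|\le K'\|\delta^{(m)}\|^2$ and $\|\hat R\|\le K'\|\hat\delta\|^2$.*

### 3.2 Explaining the effect on training

**Assumption 2** (the binary setting of [1]). *The logit $z$ is a scalar, and $H_z=\ell''(z(x))\ne0$.*

The sigmoid cross-entropy $\ell(z)=\log(1+e^{-yz})$, $y=\pm1$, always has $H_z>0$.

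Let $h\in\mathbb R^D$ be the output of the $j$-th linear layer. Following [1, Appendix F], write $h=W^Tx+b$, where $W\in\mathbb R^{n\times D}$ combines the weights and gates up to that layer. Put

$$
g_z=\ell'(z(x)),\qquad \tilde g_h=\frac{\partial z}{\partial h},\qquad \tilde g_x=\frac{\partial z}{\partial x}=W\tilde g_h,\qquad \mathcal A=\beta H_z\|\tilde g_x\|^2 .
$$

Let $g_W(\delta)$ be the gradient of the loss at $x+\delta$ with respect to $W$. A training step on $W$ with learning rate $\eta>0$ changes $\tilde g_x$ by $-\eta\, g_W(\delta)\tilde g_h$. The changes caused by vanilla training and by adversarial training, and their difference, are

$$
\Delta\tilde g_x^{\rm(ori)}=-\eta\, g_W(0)\tilde g_h,\qquad
\Delta\tilde g_x^{\rm(adv)}=-\eta\, g_W(\hat\delta)\tilde g_h,\qquad
\Delta\tilde g_x=\Delta\tilde g_x^{\rm(adv)}-\Delta\tilde g_x^{\rm(ori)} .
$$

**Theorem 3** (the additional effect; proven in Appendix B). *Under Assumptions 1 and 2, in the second-order model,*

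$$
\tilde g_x^T\Delta\tilde g_x=(e^{\mathcal A}-1)\,\tilde g_x^T\Delta\tilde g_x^{\rm(ori)}-\frac{\eta g_z^2\|\tilde g_h\|^2}{H_z}\,(e^{2\mathcal A}-e^{\mathcal A}). \tag{6}
$$

**Theorem 4** (the total effect; proven in Appendix B). *Under the same conditions,*

$$
\tilde g_x^T\Delta\tilde g_x^{\rm(adv)}=e^{\mathcal A}\,\tilde g_x^T\Delta\tilde g_x^{\rm(ori)}-\frac{\eta g_z^2\|\tilde g_h\|^2}{H_z}\,(e^{2\mathcal A}-e^{\mathcal A}). \tag{7}
$$

**Normalized perturbations.** As a proxy for the $\ell_2$ and $\ell_\infty$ attacks, [1] uses $\hat\delta^{\rm(norm)}=C\hat\delta/\|\hat\delta\|$, where $C\in\mathbb R$ and $\hat\delta\ne0$. Put $\Delta\tilde g_x^{\rm(norm)}=-\eta\,[g_W(\hat\delta^{\rm(norm)})-g_W(0)]\,\tilde g_h$.

**Theorem 5** (the normalized effect; proven in Appendix B). *Under the same conditions, with $\rho=C(e^{\mathcal A}-1)/\|\hat\delta\|$,*

$$
\tilde g_x^T\Delta\tilde g_x^{\rm(norm)}=\rho\,\tilde g_x^T\Delta\tilde g_x^{\rm(ori)}-\frac{\eta g_z^2\|\tilde g_h\|^2}{H_z}\,(\rho+\rho^2). \tag{8}
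$$

**Removing the truncation.** The same argument handles the true loss once the curvature is averaged. Let $\bar H(\delta)$ be the mean of $\ell''$ between the clean and perturbed logits, and let $\hat{\mathcal A}$ accumulate $\ell''$ along the path (3):

$$
\bar H(\delta)=\int_0^1\ell''\big(z(x+\tau\delta)\big)\,d\tau,\qquad
\hat{\mathcal A}=\|\tilde g_x\|^2\int_0^\beta\ell''\big(z(x+\delta(s))\big)\,ds .
$$

**Proposition 2** (proven in Appendix C). *Suppose that Assumptions 1 and 2 hold and that $\ell''>0$. The following statements are exact for the untruncated loss.*

*(a) Equations (6) and (7) hold with $\mathcal A$ replaced by $\hat{\mathcal A}$ and $H_z$ replaced by $\bar H(\hat\delta)$.*

*(b) Equation (8) holds with $H_z$ replaced by $\bar H(\hat\delta^{\rm(norm)})$ and with*

$$
\rho=\frac{C(e^{\hat{\mathcal A}}-1)}{\|\hat\delta\|}\cdot\frac{\bar H(\hat\delta^{\rm(norm)})}{\bar H(\hat\delta)} .
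$$

*(c) For the sigmoid cross-entropy, $\hat{\mathcal A}$ and $\bar H(\hat\delta)$ are within a factor $\exp|\tilde g_x^T\hat\delta|$ of $\mathcal A$ and $H_z$, respectively. Moreover, $e^{\hat{\mathcal A}}<1/|g_z|$.*

These results lead to two conclusions.

**(C. 1)** The quantity $\hat{\mathcal A}$ is the continuous form of the experimental estimate in [1], and it is the exact exponent. For the cross-entropy it is close to $\mathcal A$ while the logit moves little. Under strong attacks, the factor $e^{\hat{\mathcal A}}$ saturates.

**(C. 2)** The exponential in Theorem 5 cancels. Indeed, by Appendix B, $\hat\delta$ is parallel to $\tilde g_x$ and $\tilde g_x^T\hat\delta=(e^{\mathcal A}-1)g_z/H_z$. Hence $\rho=CH_z\|\tilde g_x\|/|g_z|$. This corrects the estimate that follows Theorem 5 in [1], which retains an exponential factor.

• *An example showing that the truncation must be stated.* Take $n=D=1$, $h=Wx+1$ with $W=1$, and $z=\mathrm{ReLU}(h)-1$. Let $x=0$, $\ell(z)=\log(1+e^z)$ and $\beta=8$, so that $g_z=1/2$, $H_z=1/4$ and $\mathcal A=2$. Since $0<\ell'<1$, all iterates lie in $[0,8]$ and the gate never changes.

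| Quantity | Formula without residuals | True value |
|---|---|---|
| $\hat\delta$ | $2(e^2-1)>12$ | at most $8$ |
| $g_{x+\hat\delta}$ | $e^2/2>3$ | less than $1$ |
| $\tilde g_x^T\Delta\tilde g_x$ | $-\eta(e^4-e^2)<-47\eta$ | $-\eta\,\hat\delta\,\ell'(\hat\delta)\ge-8\eta$ |

Thus the residuals need not vanish as $\alpha\to0$, contrary to the argument in [1, Appendix B]. Any correct statement must truncate the loss or account for them.

## 4 A unified comparison with previous proofs

This section identifies the earlier steps that are no longer needed.

• For Theorems 1 and 2, [1] finds the attack increments by induction, sums them as a matrix series, diagonalizes the series, and repeats the calculation for the limit. We find the slope first and read off the displacement. The saving here is modest, since the calculation is classical.

• For Theorem 3, [1] computes the Hessians with respect to $x$ and $h$ (its Lemma 3), and then expands $H_x[g_W(\hat\delta)-g_W(0)]$ (its Lemma 4). That expansion uses two inductions on matrix powers, two further iterated matrix identities, and two telescoping matrix series. We use the chain rule, Lemma 1, and the product of two numbers. No Hessian matrix, eigenvector or matrix power appears.

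• The proof in [1] cancels a factor $W^TW$, and so assumes that this matrix is invertible (its Assumption 3). That fails whenever the layer is wider than the input. Our proof holds for every $W$.

• For Theorem 5, [1] carries out a second matrix expansion (its Lemma 5). We rescale one number.

## 5 Conclusion and discussion

This paper derives the analytic solution of the attack and its effect on training from a single scalar recursion. The factor $e^{2\mathcal A}-e^{\mathcal A}$ is the growth $e^{\mathcal A}$ of the slope times the factor $e^{\mathcal A}-1$ in the shift of the logit. As in [1], the gates are fixed, the attack is unconstrained, and the training formulas concern a scalar logit. We do not treat Theorem 6 of [1], which is a separate Taylor expansion, or the empirical claims of that paper.

## References

[1] X. Cheng, H. Zhang, Y. Xin, W. Shen, and Q. Zhang. Why adversarial training of ReLU networks is difficult? arXiv:2205.15130, 2022.

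[2] X. Cheng et al. Clarifying the behavior and the difficulty of adversarial training. In *AAAI*, 2024. doi:10.1609/aaai.v38i10.29032.

[3] X. Wang, J. Ren, S. Lin, X. Zhu, Y. Wang, and Q. Zhang. A unified approach to interpreting and boosting adversarial transferability. arXiv:2010.04055, 2020.

[4] Q. Zhang, X. Wang, J. Ren, X. Cheng, S. Lin, Y. Wang, and X. Zhu. Proving common mechanisms shared by twelve methods of boosting adversarial transferability. arXiv:2207.11694, 2022.

[5] A. Ali, J. Z. Kolter, and R. J. Tibshirani. A continuous-time view of early stopping for least squares. arXiv:1810.10082, 2018.

[6] I. J. Goodfellow, J. Shlens, and C. Szegedy. Explaining and harnessing adversarial examples. arXiv:1412.6572, 2014.

[7] P. Chalasani, J. Chen, A. Roy Chowdhury, S. Jha, and X. Wu. Concise explanations of neural networks using adversarial training. arXiv:1810.06583, 2018.

[8] A. Galloway, T. Tanay, and G. W. Taylor. Adversarial training versus weight decay. arXiv:1804.03308, 2018.

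[9] Z. Yao, A. Gholami, Q. Lei, K. Keutzer, and M. W. Mahoney. Hessian-based analysis of large batch training and robustness to adversaries. arXiv:1802.08241, 2018.

[10] L. Landweber. An iteration formula for Fredholm integral equations of the first kind. *American Journal of Mathematics*, 73:615–624, 1951.

[11] E. Hairer, S. P. Nørsett, and G. Wanner. *Solving Ordinary Differential Equations I: Nonstiff Problems*. Second edition, Springer, 1993.

[12] F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4:384–414, 2010.

## A Proof of Theorems 1 and 2

**Lemma 1.** *Let real numbers satisfy $a_0=0$, $p_t=\gamma+\lambda a_t$ and $a_{t+1}=a_t+\kappa p_t$. Then $p_m=(1+\kappa\lambda)^m\gamma$. Moreover, $a_m=(p_m-\gamma)/\lambda$ if $\lambda\ne0$, and $a_m=m\kappa\gamma$ if $\lambda=0$.*

*Proof.* We have $p_{t+1}=p_t+\lambda(a_{t+1}-a_t)=(1+\kappa\lambda)p_t$. If $\lambda\neq0$, solve $p_m=\gamma+\lambda a_m$ for $a_m$. If $\lambda=0$, each step adds $\kappa\gamma$ to $a_t$. ∎

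*Proof of Theorem 1.* Let $d^{(t)}$ be the attack in the second-order model, so that $d^{(0)}=0$ and $d^{(t+1)}=d^{(t)}+\alpha(g_x+H_xd^{(t)})$. Lemma 1 applies to $a_t=v_i^Td^{(t)}$ with $(\gamma,\lambda,\kappa)=(\gamma_i,\lambda_i,\alpha)$. Hence the two sums in (4) are $d^{(m)}$ and $g_x+H_xd^{(m)}$.

By (1) and (2), the difference $R^{(t)}=\delta^{(t)}-d^{(t)}$ starts at zero and satisfies

$$
R^{(t+1)}=(I+\alpha H_x)R^{(t)}+\alpha\, r(\delta^{(t)}).
$$

This gives the stated expression for $R^{(m)}$. The gradient formula is (2) at $\delta^{(m)}=d^{(m)}+R^{(m)}$. ∎

*Proof of Theorem 2.* Let $m\to\infty$ in (4). Since $(1+\beta\lambda_i/m)^m\to e^{\beta\lambda_i}$, the sums converge to those in (5). Since $\delta^{(m)}\to\hat\delta$, the residual $R^{(m)}$ converges too, and $r(\delta^{(m)})\to r(\hat\delta)$ by continuity. ∎

## B Proof of Theorems 3, 4 and 5

For a perturbation $\delta$, let $a=\tilde g_x^T\delta$ be the shift of the logit, and let $p=\ell'(z(x)+a)$ be the slope. By Assumption 1 and the chain rule,

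$$
g_{x+\delta}=p\,\tilde g_x,\qquad g_W(\delta)=p\,(x+\delta)\,\tilde g_h^T. \tag{9}
$$

**Lemma 2.** *If $p=(1+\rho)g_z$ and $a=\rho g_z/H$ for some numbers $\rho$ and $H\ne0$, then*

$$
-\eta\,\tilde g_x^T[g_W(\delta)-g_W(0)]\,\tilde g_h=\rho\,\tilde g_x^T\Delta\tilde g_x^{\rm(ori)}-\frac{\eta g_z^2\|\tilde g_h\|^2}{H}\,(\rho+\rho^2).
$$

*Proof.* By (9),

$$
\tilde g_x^Tg_W(\delta)\tilde g_h=\|\tilde g_h\|^2\,p\,(\tilde g_x^Tx+a)=(1+\rho)\,\tilde g_x^Tg_W(0)\tilde g_h+\frac{g_z^2\|\tilde g_h\|^2}{H}\,(1+\rho)\rho .
$$

Subtract $\tilde g_x^Tg_W(0)\tilde g_h$ and multiply by $-\eta$. ∎

*Proof of Theorem 3.* In the second-order model, $p=g_z+H_za$. By (9), each attack step adds $\alpha p\,\tilde g_x$ to $\delta$, and hence adds $\alpha\|\tilde g_x\|^2p$ to $a$. Lemma 1 shows that after $m$ steps

$$
p=(1+\mathcal A/m)^m g_z,\qquad a=(p-g_z)/H_z .
$$

Letting $m\to\infty$, Lemma 2 applies to $\hat\delta$ with $\rho=e^{\mathcal A}-1$ and $H=H_z$. Since $\rho+\rho^2=e^{2\mathcal A}-e^{\mathcal A}$, this is (6). ∎

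*Proof of Theorem 4.* Add $\tilde g_x^T\Delta\tilde g_x^{\rm(ori)}$ to both sides of (6). ∎

*Proof of Theorem 5.* Normalization multiplies both $a$ and $p-g_z=H_za$ by $C/\|\hat\delta\|$. So Lemma 2 applies with $\rho=C(e^{\mathcal A}-1)/\|\hat\delta\|$ and $H=H_z$. ∎

## C Proof of Propositions 1 and 2

These two statements go beyond [1] and are not used in Appendices A and B.

*Proof of Proposition 1.* For $k\le m$ we have $\|(I+\alpha H_x)^k\|\le e^{\beta\|H_x\|}$. Together with $\|r(\delta)\|\le K\|\delta\|^2$, this gives the first bound.

If $\ell$ is convex, so is $F(\delta)=\ell(z(x+\delta))$. Convexity gives $F(\delta^{(t+1)})\ge F(\delta^{(t)})+\alpha\|g_{x+\delta^{(t)}}\|^2$, so $F(\delta^{(t)})\ge F(0)$ for all $t$. Using convexity again,

$$
g_{x+\delta^{(t)}}^T\,\delta^{(t)}\ge F(\delta^{(t)})-F(0)\ge0 .
$$

By (1), $\|\delta^{(t)}\|$ is therefore nondecreasing in $t$. This gives the second bound, and $m\to\infty$ gives the third. ∎

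*Proof of Proposition 2.* (a) Let $a(s)$ and $p(s)$ be the shift and the slope at $\delta(s)$. By (3) and (9), $a'=\|\tilde g_x\|^2p$, so

$$
p'=\|\tilde g_x\|^2\,\ell''(z(x)+a)\,p,\qquad\text{and hence}\qquad p(\beta)=e^{\hat{\mathcal A}}g_z. \tag{10}
$$

For every $\delta$, the fundamental theorem of calculus gives $p-g_z=\bar H(\delta)\,a$. Thus Lemma 2 applies to $\hat\delta$ with $\rho=e^{\hat{\mathcal A}}-1$ and $H=\bar H(\hat\delta)>0$.

(b) Let $H=\bar H(\hat\delta^{\rm(norm)})$, and let $\rho$ be as stated. By (a), the shift at $\hat\delta^{\rm(norm)}$ is

$$
a=\frac{C}{\|\hat\delta\|}\cdot\frac{(e^{\hat{\mathcal A}}-1)g_z}{\bar H(\hat\delta)}=\frac{\rho g_z}{H}.
$$

The slope there is $g_z+Ha=(1+\rho)g_z$, so Lemma 2 applies.

(c) By (10), $p(s)$ never changes sign, so $a(s)$ stays between $0$ and $\tilde g_x^T\hat\delta$. With $\sigma$ the sigmoid function, $\ell''=\sigma(1-\sigma)$, and so $|(\log\ell'')'|=|1-2\sigma|\le1$. This is the self-concordance property used by Bach [12]. Hence, between the clean and perturbed logits, $\ell''$ is within a factor $\exp|\tilde g_x^T\hat\delta|$ of $H_z$. Integrating gives both comparisons. Finally, $e^{\hat{\mathcal A}}|g_z|=|p(\beta)|<1$, because $|\ell'|<1$. ∎
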